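\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Cp}{cap}
\DeclareMathOperator{\tr}{tr}

\title{Mean-Square Error of Extended Dynamic Mode Decomposition from a Short Trajectory of a Stochastic Differential Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riseth and Taylor-King bounded the mean error of extended dynamic mode decomposition (EDMD) by assuming a moment bound for the inverse of the empirical mass matrix. We prove such moment bounds for one trajectory of a diffusion with Gaussian heat kernel estimates, uniformly in the time step and the starting point, and deduce a mean-square error bound for unregularised EDMD. The trajectory may be much shorter than mixing arguments require. For any orthonormal dictionary whose squares sum to at most $B$, those arguments ask for at least $B$ mixing times. We show that $\log B$, $\log^2B$ or $B^{1-2/d}\log B$ suffice with high probability, in dimension $d=1$, $d=2$ or $d\ge3$, and the last two orders are optimal. In mean square the answer also involves a Remez inequality. For $N$ Fourier modes the duration needed is $N$, $N^{1/2}$ or $N^{1-2/d}$. This is sharp up to constants for $d\le2$ and up to logarithms for $d\ge3$.
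\end{abstract}

\section{Introduction}

Stochastic differential equations (SDEs) are often fitted to a single, finely sampled trajectory. One way to summarise such data is through the Koopman operator, which propagates expected values of observables. Extended dynamic mode decomposition (EDMD) approximates this operator by least squares on a dictionary of $N$ functions \cite{WKR,KM}.

Riseth and Taylor-King \cite{RT} proposed to estimate the parameters of an SDE by matching the EDMD matrix $\hat A_T$, computed from $T$ snapshots, to the projected Koopman matrix $A_{\mu_T}$. The result that supports their method \cite[Section 2.3]{RT} is
\begin{equation}\label{eq:RT}
\E\|\hat A_T-A_{\mu_T}\|_F\le\sqrt{\gamma\tilde M/T}
\qquad\text{if}\qquad \E\|M^{-1}\|_F^2\le\tilde M .
\end{equation}
Here $M$ is the empirical mass matrix and $\gamma$ measures the noise. The hypothesis on $M$ is not verified in \cite{RT}, and it can fail for every $T$. When it holds, $\tilde M\ge N$ even for Fourier modes.

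Later work on EDMD has mostly given bounds in probability. Independent samples are treated in \cite{LLLK,FMBB}, and trajectories in \cite{NPPSW,PSBPNW} and, with regularisation, in \cite{KVR}. The trajectory bounds depend on a spectral gap or mixing rate, which is of the order of the time step $t$. Suppose that the dictionary is orthonormal and that its squares sum to at most $B\ge N$. Matrix concentration for Markov chains \cite{NSW} then controls $M^{-1}$ once $T\gtrsim t^{-1}B\log N$, which is the sample size for independent data \cite{CDL} multiplied by the mixing time. Ziemann \emph{et al.}\ \cite{ZTPM} removed the mixing time from the leading term of the least squares error, but it still multiplies the dimension in their sample size condition. None of these results bounds the expected error of unregularised EDMD. Inverse moments of Gram matrices are known under small-ball conditions, for independent data \cite{Mou} and for time series \cite{FW,CI}. To our knowledge, their dependence on the dictionary and the time step has not been determined for diffusions.

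Our main result, Theorem~\ref{thm:main}, replaces \eqref{eq:RT} by
\[
\E\|\hat A_T-A_{\mu_T}\|_F^2\le \frac{C}{T}\bigl(\gamma+\text{exponentially small term}\bigr)
\qquad\text{for }T\ge CT_*.
\]
There is no hypothesis on $M$, and $C$ depends only on the SDE. The threshold $T_*$ is an explicit function of the time step and the dictionary. It is finite whenever the hypothesis in \eqref{eq:RT} holds for a randomly started trajectory (Proposition~\ref{prop:finite}). The theorem also improves the bounds in probability, for every bounded dictionary. For a scalar elliptic SDE it requires $T\gtrsim(B+t^{-1})\log B$, so that the mixing time is added to $B$ and no longer multiplies it. Table~\ref{tab} shows the outcome for Fourier modes.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
&$d=1$&$d=2$&$d\ge3$\\
\midrule
Mixing arguments, in probability&$N\log N$&$N\log N$&$N\log N$\\
Theorem~\ref{thm:main}, in probability&$\log N$&$\log^2N$&$N^{1-2/d}\log N$\\
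Theorem~\ref{thm:main}, in mean square&$N$&$N^{1/2}$&$N^{1-2/d}\log N$\\
\bottomrule
\end{tabular}
\caption{Sufficient duration $tT$, up to constants, for $N$ Fourier modes on the $d$-dimensional torus, when $T\gtrsim N\log N$. Section~\ref{sec:limits} shows that the last row is sharp for $d\le2$, and sharp up to logarithms for $d\ge3$.}\label{tab}
\end{table}

The proof shows that the trajectory behaves like an independent sample outside a random hole, and bounds the volume of this hole. Several ingredients have precedents. The change of behaviour at $d=2$ appears in variance bounds for scalar functionals of diffusions \cite{DR}, and capacity governs the holes left by Brownian motion \cite{GdH}. For scalar diffusions, local time has long been used to control empirical norms \cite{Hof}. Independent samples are extracted from Markov chains in \cite{Num,PT}. We also use the capped exponential weights of online learning \cite{WK}, and a sample compression argument in the spirit of \cite{FlW}.

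Section~\ref{sec:theory} contains the theory, and Section~\ref{sec:examples} applies it to two examples. Lower bounds are in Section~\ref{sec:limits}, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Markov operators along a trajectory}\label{sec:theory}

\subsection{The Koopman operator}

We consider an autonomous SDE
\[
\mathrm dX_s=a(X_s)\dd s+b(X_s)\dd W_s
\]
on a state space $\M$. We assume that it has transition densities $p_s(x,y)$ with respect to a probability measure $m$, which need not be invariant. The Koopman operator is $\mathcal K^sg(x)=\int p_s(x,y)g(y)\dd m(y)$.

\begin{assumption}\label{ass}
There are $d>0$ and $\kappa\ge1$ such that $p_1\ge\kappa^{-1}$ and the following holds for every $s\in(0,1]$. We have $p_s\le\kappa s^{-d/2}$, and $\M$ has a finite partition into cells $Q$ such that
\begin{equation}\label{eq:cells}
\kappa^{-1}\le m(Q)\,p_s(x,y)\le\kappa\quad(x,y\in Q),
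\qquad
\sum_{Q'}m(Q')\sup_{Q\times Q'}p_s\le\kappa .
\end{equation}
\end{assumption}

It follows that $\kappa^{-1}\le p_s\le\kappa$ for all $s\ge1$. Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and $\kappa$ and may change from line to line. Constants with numerical subscripts stay fixed.

\begin{remark}\label{rem:gauss}
The assumption follows from Gaussian bounds. Let $\M$ be a compact metric space on which $m$ is doubling. Write $m(x,r)$ for the measure of a ball, and suppose that $m(x,r)\ge cr^d$ for $r\le1$ and
\[
c\,e^{-C\operatorname{dist}(x,y)^2/s}\le m(x,\sqrt s)\,p_s(x,y)\le C\,e^{-c\operatorname{dist}(x,y)^2/s}\qquad(s\le1).
\]
Take the Voronoi cells of a maximal $\sqrt s$-separated set. Each lies between concentric balls of radii $\sqrt s/2$ and $\sqrt s$. Doubling gives the first part of \eqref{eq:cells}, and summing over dyadic annuli gives the second. This covers every smooth, uniformly elliptic SDE on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ \cite{Aro}, reversible or not.
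\end{remark}

\subsection{Extended dynamic mode decomposition}

Fix a time step $t\in(0,1]$. The data are $x_k=X_{(k-1)t}$ and $y_k=x_{k+1}$ for $k=1,\dots,T$, and the law of $x_1$ is arbitrary. The dictionary $\psi=(\psi_1,\dots,\psi_N)\tp$ is measurable and satisfies
\begin{equation}\label{eq:dict}
\int\psi\psi\tp\dd m=I,\qquad \sup_x\|\psi(x)\|^2\le B,\qquad B\ge2 .
\end{equation}
Thus $N\le B$. We identify $g=c_g\tp\psi$ with $c_g$, and call $g$ a \emph{unit function} if $\|c_g\|=1$. Matrix norms without a subscript are operator norms. Passing to another basis of the same space conjugates the two Koopman matrices below, and multiplies the error by at most the condition number of the change of basis.

Set $V=\sum_k\psi(x_k)\psi(x_k)\tp$ and $M=V/T$. As in \cite{RT}, the EDMD matrix and the matrix of the Koopman operator projected in the empirical measure $\mu_T$ are
\[
\hat A_T=\sum_{k=1}^T\psi(y_k)\psi(x_k)\tp V^{-1},\qquad
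A_{\mu_T}=\sum_{k=1}^T\mathcal K^t\psi(x_k)\psi(x_k)\tp V^{-1}.
\]
With $\xi_k=\psi(y_k)-\mathcal K^t\psi(x_k)$, we have
\begin{equation}\label{eq:error}
\hat A_T-A_{\mu_T}=SV^{-1},\qquad S=\sum_{k=1}^T\xi_k\psi(x_k)\tp .
\end{equation}
The terms of $S$ are martingale differences. We measure their size by
\[
\gamma=\frac{\E\|S\|_F^2}{T}=\frac1T\sum_{k=1}^T\E\bigl[\|\xi_k\|^2\|\psi(x_k)\|^2\bigr],
\qquad
\sigma^4=\sup_x\E\bigl[\|\xi_1\|^4\mid x_1=x\bigr].
\]
This $\gamma$ is no larger than the constant in \eqref{eq:RT}, and $\sigma^2\le4B$.

The thresholds compare two quantities: how quickly the trajectory finds a set of volume $v$, and how small a unit function can be outside such a set.

\begin{definition}
For $0<v\le1$ let
\[
\Cp(v)=\begin{cases}1,&d<2,\\ 1/\log(e/v),&d=2,\\ v^{1-2/d},&d>2.\end{cases}
\]
The \emph{hitting rate} is
\[
h_t(v)=\begin{cases}\min\{v,\,t\Cp(v)\},&0<v\le1/2,\\ t\log\bigl(e/(1-v)\bigr),&1/2<v<1.\end{cases}
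\]
Let $q(v)$ be the largest number such that $m\{|g|\ge q(v)\}\ge v$ for every unit function $g$. The \emph{Remez profile} is $R(v)=\log(B/q(v))$. With $v_0=1/(2B)$, set
\[
T_0=\frac{\log B}{h_t(v_0)},\qquad T_*=\sup_{v_0\le v<1}\frac{R(v)}{h_t(v)} .
\]
\end{definition}

The functions $\Cp(v)$, $v/\Cp(v)$, $h_t(v)$ and $R(v)$ are nondecreasing. Since $q\le\sqrt B$, we have $T_0\le2T_*$. Note also that
\[
T_0\asymp\Bigl(B+\frac{1}{t\Cp(v_0)}\Bigr)\log B,
\]
where $1/\Cp(v_0)$ is of order $1$, $\log B$ or $B^{1-2/d}$ in the three cases.

\subsection{The region missed by the trajectory}\label{sec:hole}

Put $t_B=v_0/\Cp(v_0)\le1$. In this subsection and the next we assume that
\begin{equation}\label{eq:standing}
t\ge t_B/2,\qquad T\ge C_0B\log B,
\end{equation}
where $C_0$ is sufficiently large in terms of $d$ and $\kappa$. Smaller time steps will be handled by subsampling. We write $h=h_t$ and note that $t\ge h(v_0)\ge1/(4B)$.

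Use the cells of Assumption~\ref{ass} with $s=t$, and put $a_Q=m(Q)$ and
\[
\Gamma(v)=1+\frac{v}{t\Cp(v)} .
\]
Then $v/\Gamma(v)\ge h(v)/2$ for $v\le1/2$. The assumption gives $a_Q\ge\kappa^{-2}t^{d/2}\ge cv_0$, because $t_B^{d/2}\ge v_0$. Hence $t\Cp(a_Q)\ge cv_0$ as well, and
\begin{equation}\label{eq:aQ}
1\le\Gamma(a_Q)\le CBa_Q .
\end{equation}

Let $\ell=2\lceil1/t\rceil+2$, so that $1\le\ell t\le6$. Let $J=\lfloor T/(2\ell)\rfloor$, so that $J\ell\ge T/4$ and $J\ge tT/24$. For $b=1,\dots,J$ define the block
\[
I_b=\{(2b-1)\ell+1,\dots,2b\ell\}.
\]
Let $\F_b$ be generated by $x_1,\dots,x_{2b\ell}$, and $\F_0$ by $x_1$. Write $\E_b$ for expectation given $\F_{b-1}$. Given $\F_{b-1}$, every $x_k$ with $k\in I_b$ has a density between $\kappa^{-1}$ and $\kappa$.

\begin{lemma}\label{lem:second}
Let $w:\M\to[0,1]$ be $\F_{b-1}$-measurable, with $\int w\dd m=v$. Then
\[
\E_b\Bigl(\sum_{k\in I_b}w(x_k)\Bigr)^2\le C\ell v\Gamma(v).
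\]
\end{lemma}

\begin{proof}
For every $x$,
\[
\sum_{j=0}^{\ell}\mathcal K^{jt}w(x)\le1+\frac1t\int_0^6\min\{1,Cvs^{-d/2}\}\dd s\le C\Gamma(v).
\]
Expand the square, condition on the earlier point of each pair, and use $\E_bw(x_k)\le\kappa v$.
\end{proof}

Call an even index $k$ \emph{good for $Q$} if $k-1$, $k$ and $k+1$ belong to the same block and $x_{k-1},x_k,x_{k+1}\in Q$. Let $N_{b,Q}$ be the number of such indices in $I_b$, and let $n_Q=\sum_bN_{b,Q}$. Each block has at least $\ell/4$ candidates, so \eqref{eq:cells} and Lemma~\ref{lem:second} give
\begin{equation}\label{eq:NbQ}
\E_bN_{b,Q}\ge c\ell a_Q,\qquad \E_bN_{b,Q}^2\le C\ell a_Q\Gamma(a_Q)\le C\ell Ba_Q^2 .
\end{equation}

\begin{proposition}\label{prop:hole}
There is $c_0>0$ such that the \emph{hole} $H=\bigcup\{Q:n_Q<c_0Ta_Q\}$ satisfies
\[
\P\{m(H)\ge v\}\le e^{-cTh(v)}\qquad\text{for }v_0/2\le v\le1/2 .
\]
\end{proposition}

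\begin{proof}
There are too many possible holes for a union bound. Instead we follow one weight function, of total mass $v$, that moves towards the cells visited least.

Let $\theta=c_1/B$, with $c_1$ to be chosen, and $z_{b,Q}=\min\{N_{b,Q}/a_Q,1/\theta\}$. On the convex set
\[
\mathcal W=\Bigl\{w:\ 0\le w_Q\le1,\ \sum_Qa_Qw_Q=v\Bigr\}
\]
define
\[
\Phi_b(w)=\sum_Qa_Qw_Q\Bigl(\log\frac1{w_Q}-\theta\sum_{i\le b}z_{i,Q}\Bigr).
\]
Let $w_b$ be the maximiser of $\Phi_{b-1}$. It is unique, has positive entries, and is $\F_{b-1}$-measurable. Put $Z_b=\sum_Qa_Qw_{b,Q}z_{b,Q}$.

The first-order condition at $w_b$ gives, for all $w\in\mathcal W$,
\[
\Phi_{b-1}(w)\le\Phi_{b-1}(w_b)-\sum_Qa_Qw_Q\log(w_Q/w_{b,Q}).
\]
We use $x\log(y/x)\le y-x$, and then $e^{-x}\le1-x/2$ on $[0,1]$, to obtain
\begin{align*}
\Phi_b(w)-\Phi_{b-1}(w_b)
&\le\sum_Qa_Qw_Q\log\frac{w_{b,Q}e^{-\theta z_{b,Q}}}{w_Q}\\
&\le\sum_Qa_Qw_{b,Q}\bigl(e^{-\theta z_{b,Q}}-1\bigr)\le-\frac\theta2Z_b .
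\end{align*}
Since $\max\Phi_0=v\log(1/v)$, it follows that
\[
\max\Phi_J\le v\log(1/v)-\frac\theta2\sum_bZ_b .
\]
If $m(H)\ge v$, the choice $w=(v/m(H))\mathbf 1_H$ shows that $\max\Phi_J\ge-\theta c_0Tv$. Therefore, on this event,
\begin{equation}\label{eq:regret}
\sum_bZ_b\le2c_0Tv+\frac{2Bv\log(4B)}{c_1}\le3c_0Tv,
\end{equation}
provided $C_0$ is large in terms of $c_0$ and $c_1$.

We now show that \eqref{eq:regret} is unlikely. From $\min\{x,1/\theta\}\ge x-\theta x^2$ and \eqref{eq:NbQ},
\[
\E_bZ_b\ge(c-Cc_1)\ell v\ge2c_2\ell v
\]
for suitably small $c_1,c_2>0$. View $w_b$ as a function on $\M$. Then $Z_b\le\sum_{k\in I_b}w_b(x_k)$, so Lemma~\ref{lem:second} gives $\E_bZ_b^2\le C\ell v\Gamma(v)$. For $\zeta=c_3/\Gamma(v)$ with $c_3$ small,
\[
\E_be^{-\zeta Z_b}\le1-\zeta\E_bZ_b+\tfrac12\zeta^2\E_bZ_b^2\le e^{-c_2\zeta\ell v}.
\]
Take $c_0=c_2/24$. By Markov's inequality, \eqref{eq:regret} has probability at most
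\[
\exp\bigl(\zeta v(3c_0T-c_2J\ell)\bigr)\le\exp(-c_2\zeta Tv/8)\le e^{-cTh(v)}.\qedhere
\]
\end{proof}

The next result deals with holes that fill almost all of $\M$. For $0<\eta<1$, call the trajectory \emph{$\eta$-spread} if there is a set $\Lambda\subset\{2,\dots,T\}$ of at least $T/16$ indices, of which at most $2Ta_Q/\eta$ have $x_k\in Q$, for each cell $Q$. This property depends only on the sequence of cells visited.

\begin{proposition}\label{prop:spread}
For all sufficiently small $\eta$, depending only on $d$ and $\kappa$, the trajectory fails to be $\eta$-spread with probability at most $\eta^{tT/96}$.
\end{proposition}

\begin{proof}
Consider only indices that belong to blocks. Put $L_Q=Ta_Q/\eta$, which is at least $1$ by \eqref{eq:aQ}. Call $k$ \emph{stale} if the cell $Q$ of $x_k$ has been visited at $L_Q$ or more earlier indices. At most $2L_Q$ visits to $Q$ are not stale.

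If $k\in I_b$ is stale, its cell received at least $L_Q/2$ visits either in earlier blocks or in $I_b$. Cells of the first kind have total measure at most $2\eta$, so the conditional expected number of visits to them in $I_b$ is at most $2\kappa\eta\ell$. Let $N'_Q$ count all visits to $Q$ in $I_b$. Cells of the second kind account for at most $\sum_Q2(N'_Q)^2/L_Q$ indices. By Lemma~\ref{lem:second} and \eqref{eq:aQ}, the conditional mean of this sum is at most $C\ell\eta B/T\le C\ell\eta$.

So more than half of $I_b$ is stale with conditional probability at most $C\eta$. This happens in more than half of the blocks with probability at most $2^J(C\eta)^{J/2}\le\eta^{J/4}$. Otherwise at least $J\ell/4\ge T/16$ indices are not stale, and they form $\Lambda$.
\end{proof}

\subsection{Lower bounds on the mass matrix}

We use the matrix Chernoff inequality \cite{Tro} in the following form. Let $Y_k$ be independent positive semidefinite $D\times D$ matrices with $\|Y_k\|\le B$ and $\lambda_{\min}(\sum\E Y_k)\ge\mu$. Then
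\begin{equation}\label{eq:chernoff}
\P\Bigl\{\lambda_{\min}\Bigl(\sum Y_k\Bigr)\le\mu/2\Bigr\}\le De^{-\mu/(8B)} .
\end{equation}
This bound does not tend to zero with the size of the eigenvalue, so it gives no inverse moments. For those we need a compression lemma.

\begin{lemma}\label{lem:compress}
Let $U$ be a $j$-dimensional subspace of the span of the dictionary, $j\ge1$. To each tuple $\Sigma$ of fewer than $j$ points, assign measurably a unit function $g_\Sigma\in U$ that vanishes on $\Sigma$. Given finitely many points $z_k$, put
\[
s=\min_{g\in U,\ \|g\|=1}\ \max_k|g(z_k)| .
\]
Then some tuple $\Sigma$ of fewer than $j$ of these points satisfies $\max_k|g_\Sigma(z_k)|\le js$.
\end{lemma}

\begin{proof}
If the point evaluations do not span the dual of $U$, let $\Sigma$ give a basis of their span. Then $g_\Sigma$ vanishes at every $z_k$.

Otherwise choose $j$ points, say $z_1,\dots,z_j$, whose evaluation determinant has the largest modulus. By Cramer's rule, their Lagrange functions $f_i\in U$ satisfy $|f_i(z_k)|\le1$ for all $k$. A minimiser $g$ equals $\sum_{i\le j}g(z_i)f_i$, so $js\|f_i\|\ge1$ for some $i$. If $\Sigma$ consists of the other $j-1$ points, then $g_\Sigma=\pm f_i/\|f_i\|$.
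\end{proof}

\begin{proposition}\label{prop:tail}
Under \eqref{eq:standing},
\begin{equation}\label{eq:typical}
\P\{\lambda_{\min}(M)<c\}\le2e^{-cTh(v_0)} .
\end{equation}
Moreover, for every $u\in[v_0,1)$,
\begin{equation}\label{eq:tail}
\P\Bigl\{\lambda_{\min}(V)<\frac{e^{-2R(u)}}{16B}\Bigr\}\le3e^{-cTh(u)} .
\end{equation}
\end{proposition}

\begin{proof}
We first take $u\le1/2$, and put $v=u/2$. Then $u\ge h(v)\ge h(u)/2$.

\emph{Step 1: two independent samples.}
Let $\mathcal S$ be generated by the points with odd index and the cells of the points with even index. The good indices and the hole $H$ are $\mathcal S$-measurable. By the Markov property, the points with even index are independent given $\mathcal S$. If $k$ is good for $Q$, the conditional density of $x_k$ is proportional to $p_t(x_{k-1},\cdot)p_t(\cdot,x_{k+1})$ on $Q$. By \eqref{eq:cells} it is at least $\kappa^{-4}/a_Q$ there.

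A cell outside $H$ has $n_Q\ge c_0Ta_Q\ge2$ good indices. Divide them as evenly as possible between two sets $\Lambda_1$ and $\Lambda_2$. For $i=1,2$ and every measurable $A\subset\M$,
\begin{equation}\label{eq:intensity}
\sum_{k\in\Lambda_i}\P\{x_k\in A\mid\mathcal S\}\ge c_4T\,m(A\setminus H).
\end{equation}
In Steps 2 and 3 we condition on $\mathcal S$ and assume that $m(H)<v$. By Proposition~\ref{prop:hole}, this fails with probability at most $e^{-cTh(u)}$.

\emph{Step 2: the first sample leaves few small eigenvalues.}
Let $V_1=\sum_{k\in\Lambda_1}\psi(x_k)\psi(x_k)\tp$, and let $U$ be its spectral subspace for the eigenvalues at most $c_4T/4$. Put $j=\lceil Bu\rceil$. We claim that $\dim U<j$, except with probability $e^{-cTu}$. We may assume that $j\le N$.

For a symmetric matrix $Y$, let $Y^{[j]}$ be its additive compound, which acts on the $j$th exterior power of $\mathbb R^N$. It is linear in $Y$, and its eigenvalues are the sums of $j$ eigenvalues of $Y$ with distinct indices. In particular, $(\psi\psi\tp)^{[j]}$ is positive semidefinite with norm at most $B$. By \eqref{eq:intensity},
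\[
\E[V_1\mid\mathcal S]\succeq c_4T(I-M_H),\qquad M_H=\int_H\psi\psi\tp\dd m,\qquad \tr M_H\le Bv\le j/2 .
\]
Hence $\E[V_1^{[j]}\mid\mathcal S]\succeq(c_4Tj/2)I$. If $\dim U\ge j$, then $\lambda_{\min}(V_1^{[j]})\le c_4Tj/4$. By \eqref{eq:chernoff} and \eqref{eq:standing}, the probability of this is at most
\[
N^je^{-c_4Tj/(16B)}\le e^{-cTu}.
\]
This proves the claim. For $u=v_0$ we have $j=1$, and \eqref{eq:typical} follows.

\emph{Step 3: the second sample controls $U$.}
Condition also on the first sample, and suppose that $\dim U<j$, so that $\dim U<Bu$. If $U=\{0\}$, then $\lambda_{\min}(V)\ge c_4T/4\ge1$ and we are done. Otherwise define $s$ as in Lemma~\ref{lem:compress}, using the points indexed by $\Lambda_2$.

If $s<q(u)/N$, there is a tuple $\Sigma$ of fewer than $Bu$ of these points such that all the others avoid $A_\Sigma=\{|g_\Sigma|\ge q(u)\}$. We have $m(A_\Sigma\setminus H)\ge u/2$. Fix the indices of $\Sigma$ and condition on its points. By \eqref{eq:intensity}, the other points avoid $A_\Sigma$ with probability at most $\exp(Bu-c_4Tu/2)$. There are at most $T^{Bu}$ choices of indices, so \eqref{eq:standing} gives
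\[
\P\{s<q(u)/N\}\le\exp\bigl(Bu(1+\log T)-c_4Tu/2\bigr)\le e^{-cTu}.
\]

Write a unit function as $g=g_1+g_2$, with $g_1\in U$ and $g_2\perp U$. If $\|g_2\|\ge s/(4\sqrt B)$, then $g\tp V_1g\ge\|g_2\|^2\ge s^2/(16B)$. If not, then $|g_2|\le s/4$ everywhere, and $\|g_1\|\ge3/4$ because $s\le\sqrt B$. In that case $|g(x_k)|\ge s/2$ for some $k\in\Lambda_2$. Thus $\lambda_{\min}(V)\ge s^2/(16B)$ in both cases. Since $q(u)/N\ge e^{-R(u)}$, this proves \eqref{eq:tail} for $u\le1/2$.

\emph{Step 4: $u$ close to $1$.}
Let $u=1-\eta^2$, with $\eta\le\eta_0$ for a small constant $\eta_0$. Bound $p_t$ by its supremum over each pair of cells, and use the second part of \eqref{eq:cells}. Given $x_1$, this shows that the law of $(x_2,\dots,x_T)$ is at most $\kappa^T$ times a mixture of product laws. In each of these the cells $Q_2,\dots,Q_T$ are fixed, and $x_k$ is drawn from $m$ conditioned on $Q_k$.

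Consider such a product law for an $\eta$-spread sequence of cells, with index set $\Lambda$. Suppose that $\lambda_{\min}(V)<q(u)^2/N^2$. Apply Lemma~\ref{lem:compress} to the whole span and the points indexed by $\Lambda$. All of these points then lie in $F_\Sigma=\{|g_\Sigma|<q(u)\}$, for a tuple $\Sigma$ of fewer than $N\le T/32$ of them. Also $m(F_\Sigma)\le\eta^2$.

Given the points of $\Sigma$, the probability of this is the product of $m(F_\Sigma\cap Q_k)/a_{Q_k}$ over the remaining $k\in\Lambda$. There are at least $T/32$ factors, and their sum is at most $(2T/\eta)\eta^2$. By the arithmetic--geometric mean inequality, the product is at most $(64\eta)^{T/32}$. Summing over at most $2^T$ index sets and using Proposition~\ref{prop:spread}, we get
\[
\P\{\lambda_{\min}(V)<q(u)^2/N^2\}\le\eta^{tT/96}+(2\kappa)^T(64\eta)^{T/32}\le2\eta^{tT/96}
\]
if $\eta_0$ is small. Since $h(u)\le3t\log(1/\eta)$, this gives \eqref{eq:tail}.

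Finally, for $1/2<u<1-\eta_0^2$ we have $R(u)\ge R(1/2)$ and $h(u)\le Ch(1/2)$. So \eqref{eq:tail} follows from the case $u=1/2$.
\end{proof}

\subsection{Error of the EDMD matrix}

We can now state the main result. Condition \eqref{eq:standing} is no longer assumed.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. There are constants $c$ and $C$, depending only on $d$ and $\kappa$, such that the following statements hold for every $t\in(0,1]$, every initial law, and every dictionary satisfying \eqref{eq:dict}.
\begin{enumerate}
\item[(a)] If $T\ge CT_0$, then
\[
\P\{\lambda_{\min}(M)<c\}\le CB^{-cT/T_0}.
\]
Consequently, for $\delta\in(0,1)$, we have $\|\hat A_T-A_{\mu_T}\|_F^2\le C\gamma/(\delta T)$ with probability at least $1-\delta-CB^{-cT/T_0}$.
\item[(b)] For every $p\ge1$ there is $C_p=C_p(d,\kappa)$ such that $T\ge C_pT_*$ implies $\E\|M^{-1}\|^p\le C_p$.
\item[(c)] If $T\ge CT_*$, then
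\[
\E\|\hat A_T-A_{\mu_T}\|_F^2\le\frac CT\Bigl(\gamma+\sigma^2B^{-cT/T_0}\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $B^{-T/T_0}=e^{-Th_t(v_0)}$ and $T_0\ge2B\log B$.

\emph{Mass matrix, $t\ge t_B/2$.} In this case \eqref{eq:standing} holds, and the first bound in (a) is \eqref{eq:typical}. Let $\mathcal B$ be the event in \eqref{eq:typical}, let $y_0=h(v_0)$, and let $Y=\log(\|V^{-1}\|/(16B))$. The function $h$ is continuous except for a jump of bounded ratio at $1/2$, and tends to infinity at $1$. So for each $y\ge y_0$ there is $u\ge v_0$ with $cy\le h(u)\le y$. Since $R(u)\le T_*h(u)$, the bound \eqref{eq:tail} gives
\[
\P\{Y>2T_*y\}\le3e^{-cTy}\qquad(y\ge y_0).
\]
In particular $V$ is almost surely invertible. For $T\ge C_pT_*$,
\[
\E[e^{pY};\mathcal B]\le e^{2pT_*y_0}\P(\mathcal B)+6pT_*\int_{y_0}^\infty e^{(2pT_*-cT)y}\dd y\le Ce^{-cTy_0/2}.
\]
As $y_0\ge1/(4B)$ and $T\ge C_pB\log B$, it follows that
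\[
\E[\|M^{-1}\|^p;\mathcal B]\le C(16BT)^pe^{-cT/(8B)}\le1
\]
when $C_p$ is large. Outside $\mathcal B$ we have $\|M^{-1}\|\le1/c$. This proves (b).

\emph{Mass matrix, $t<t_B/2$.} Let $r=\lfloor t_B/t\rfloor$, so that $rt\in[t_B/2,t_B]$. For $v_0\le v\le1/2$ we have $t_B\Cp(v)\le v$. Hence $h_{rt}=rh_t$ on $[v_0,1)$, and both thresholds are divided by $r$ when $t$ is replaced by $rt$.

The data contain $r$ interleaved trajectories with time step $rt$. Each has $\lfloor T/r\rfloor\ge T/(2r)$ points, so the previous case applies to their mass matrices $M_1,\dots,M_r$. Moreover,
\[
\lambda_{\min}(M)\ge\frac1{2r}\sum_{i=1}^r\lambda_{\min}(M_i).
\]
Part (b) follows from the convexity of $x^{-p}$. If $\lambda_{\min}(M)<c/4$, then more than half of the $M_i$ have $\lambda_{\min}(M_i)<c$. Markov's inequality for the number of such $i$ gives the first bound in (a).

\emph{The error.} Let $\mathcal B$ now denote the event in (a). Outside $\mathcal B$, \eqref{eq:error} gives $\|\hat A_T-A_{\mu_T}\|_F\le C\|S\|_F/T$. Since $\E\|S\|_F^2=\gamma T$, the rest of (a) follows from Markov's inequality.

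Burkholder's inequality for martingales in a Hilbert space gives
\[
\E\|S\|_F^4\le C\,\E\Bigl(\sum_k\|\xi_k\|^2\|\psi(x_k)\|^2\Bigr)^2\le CT^2B^2\sigma^4 .
\]
By H\"older's inequality and (b) with $p=8$,
\begin{align*}
\E\|\hat A_T-A_{\mu_T}\|_F^2
&\le\frac{C\gamma}{T}+\frac{(\E\|S\|_F^4)^{1/2}}{T^2}\,(\E\|M^{-1}\|^8)^{1/4}\,\P(\mathcal B)^{1/4}\\
&\le\frac CT\Bigl(\gamma+\sigma^2B^{1-cT/T_0}\Bigr).
\end{align*}
The extra factor $B$ is absorbed when $T/T_0$ is large enough.
\end{proof}

\begin{remark}
The papers \cite{NPPSW,PSBPNW} compare $\hat A_T$ with the Galerkin matrix $A_\mu$ of the invariant measure. That error is also an empirical average multiplied by $M^{-1}$, so the mass matrix bounds in (a) and (b) apply to it as well.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Elliptic SDEs on the torus}\label{sec:fourier}

Consider a smooth, uniformly elliptic SDE on $\mathbb T^d$, and let $m$ be Lebesgue measure. Take the real Fourier basis of degree at most $n\ge1$ in each variable. Then $N=(2n+1)^d$ and $\|\psi\|^2=N$, so $B=N$. In this subsection constants may depend on the SDE.

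\begin{corollary}\label{cor:fourier}
Let $\tau_N=N$ for $d=1$, $\tau_N=N^{1/2}$ for $d=2$, and $\tau_N=N^{1-2/d}\log N$ for $d\ge3$. If $T\ge CN\log N$ and $tT\ge C\tau_N$, then
\[
\E\|\hat A_T-A_{\mu_T}\|_F^2\le C\,\frac{N^2\min\{1,tn^2\}}{T}.
\]
\end{corollary}

\begin{proof}
We use the trigonometric Remez inequality \cite{TY}. If $f$ has degree at most $n$ on $\mathbb T$ and $|f|\le1$ outside a set of measure $u$, then
\[
\|f\|_\infty\le\mathsf T_{2n}(\sec(\pi u/2)),
\]
where $\mathsf T_j$ is the Chebyshev polynomial. The right side is at most $(1-u)^{-Cn}$. Therefore $|f|\ge(1-u)^{Cn}\|f\|_\infty$ on a set of measure at least $u$.

Apply this to a unit function $g$ in one variable after another, starting from a point where $|g|$ is largest. By Fubini's theorem and $\|g\|_\infty\ge1$, we get $|g|\ge(1-u)^{Cdn}$ on a set of measure at least $u^d$. Hence
\[
R(v)\le\log N+Cn\log\frac1{1-v^{1/d}} .
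\]
For $v>1/2$ this gives $R(v)/h_t(v)\le Cn/t$. For $v_0\le v\le1/2$ it gives $R(v)\le\log N+Cnv^{1/d}$, and so
\[
\frac{R(v)}{v}\le CN\log N,\qquad \frac{R(v)}{\Cp(v)}\le C\tau_N .
\]
Thus $T_*\le C(N\log N+\tau_N/t)$.

Finally, $\|\psi(x)-\psi(y)\|^2\le CN\min\{1,n^2|x-y|^2\}$. The Gaussian upper bound then gives $\sigma^2\le CN\min\{1,tn^2\}$. Since $\gamma\le N\sigma^2$, Theorem~\ref{thm:main}(c) applies.
\end{proof}

Here $\tr M=N$, so $\|M^{-1}\|_F^2\ge N$ for every sample. The square of the bound \eqref{eq:RT} is therefore at least $N\gamma/T$, even when its hypothesis is granted.

\subsection{A bounded mean reversion process}

The second experiment in \cite{RT} uses the scalar SDE
\[
\mathrm dX_s=-2X_s\dd s+\sqrt{2(1-X_s^2)}\dd W_s\qquad\text{on }[-1,1],
\]
with polynomial dictionaries among others. Its generator is the Legendre operator, and we take $m$ uniform. The heat kernel satisfies the bounds of Remark~\ref{rem:gauss} in the metric $|\arccos x-\arccos y|$ \cite{CKP}. Balls of radius $r\le1$ have measure at least $cr^2$, so Assumption~\ref{ass} holds with $d=2$.

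\begin{corollary}
For the first $N\ge2$ normalised Legendre polynomials, the bound in Theorem~\ref{thm:main}(c) holds whenever $T\ge CN^2\log N$ and $tT\ge CN$.
\end{corollary}

\begin{proof}
We may take $B=N^2$. Remez's inequality \cite{BE} states that a polynomial of degree less than $N$, bounded by $1$ outside a set of $m$-measure $v$, is bounded on $[-1,1]$ by
\[
\mathsf T_{N-1}\Bigl(\frac{1+v}{1-v}\Bigr)\le(1-\sqrt v)^{-2N}.
\]
Hence $R(v)\le2\log N-2N\log(1-\sqrt v)$. For $v_0\le v\le1/2$ we obtain $R(v)/v\le CN^2\log N$ and $R(v)\log(e/v)\le CN$. For $v>1/2$ we obtain $R(v)/h_t(v)\le CN/t$.
\end{proof}

A mixing argument would require $tT\gtrsim N^2\log N$ here, and would give only a bound in probability.

\section{Limits of the estimates}\label{sec:limits}

\subsection{Finiteness of the threshold}

Theorem~\ref{thm:main}(c) does not exclude any bounded dictionary to which \eqref{eq:RT} applies with a random start.

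\begin{proposition}\label{prop:finite}
Let Assumption~\ref{ass} and \eqref{eq:dict} hold, and let $x_1$ have a density bounded away from zero. If $T_*=\infty$, then $\E\|M^{-1}\|_F^2=\infty$ for every $T$.
\end{proposition}

\begin{proof}
As $R$ is nondecreasing, $T_*=\infty$ implies that there are arbitrarily small $\eta$ with $q(1-\eta)<\eta^T$. For each of them, some unit function $g$ has $m(F)>\eta$, where $F=\{|g|<\eta^T\}$. Some cell $Q$ then has $m(F\cap Q)>\eta\,m(Q)$. By \eqref{eq:cells}, all of $x_1,\dots,x_T$ lie in $F\cap Q$ with probability at least $c'\eta^T$, where $c'>0$ does not depend on $\eta$. On this event $\|M^{-1}\|\ge\eta^{-2T}$. So $\E\|M^{-1}\|_F^2\ge c'\eta^{-3T}$, and we let $\eta\to0$.
\end{proof}

\subsection{Duration needed in probability}

For $d\ge2$, the duration in Theorem~\ref{thm:main}(a) cannot be reduced. Take Brownian motion on $\mathbb T^d$ and the normalised indicators of a partition into $N=B$ equal cubes. If some point is further than $\varepsilon=\sqrt d\,N^{-1/d}$ from the path, its cube contains no data and $M$ is singular.

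The time needed to come within $\varepsilon$ of every point is asymptotic, in probability, to a positive multiple of $\log^2\varepsilon$ for $d=2$ \cite{DPRZ}, and of $\varepsilon^{2-d}\log(1/\varepsilon)$ for $d\ge3$ \cite{DPR}. Thus $M$ is singular with probability tending to one if $tT\le c\log B/\Cp(v_0)$, however small the time step.

\subsection{Duration needed in mean square}

\begin{proposition}\label{prop:lower}
Take Brownian motion on $\mathbb T^d$ with $x_1$ uniform, the dictionary of Section~\ref{sec:fourier}, and $T\ge N$. For every $r\in(0,1/4]$,
\[
\E\|\hat A_T-A_{\mu_T}\|_F^2\ge c\,t^{1+d/2}\,T^{-3}\exp\bigl(nr-CtT\Cp(r^d)\bigr).
\]
\end{proposition}

\begin{proof}
The matrix $V$ is almost surely invertible, because its determinant is a nonzero analytic function of the points. Put $w_k=V^{-1}\psi(x_k)$. Then
\[
\hat A_T-A_{\mu_T}=\sum_k\xi_kw_k\tp,\qquad \sum_k\|w_k\|^2=\tr V^{-1}.
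\]
Given $x_1,\dots,x_T$, only $\xi_T$ is random. It is centred, and its first harmonics have total variance at least $ct$. So the mean-square error is at least $ct\,\E\|w_T\|^2$.

Let $\mathbb L$ be the measure on $(\mathbb T^d)^T$ with density
\[
p_t(x_1,x_2)\cdots p_t(x_{T-1},x_T)\,p_t(x_T,x_1).
\]
It is invariant under cyclic shifts. Since $p_t\le\kappa t^{-d/2}$, the law of the data is at least $\kappa^{-1}t^{d/2}\mathbb L$. Therefore
\begin{equation}\label{eq:loop}
\E\|\hat A_T-A_{\mu_T}\|_F^2\ge\frac{c\,t^{1+d/2}}{T}\int\tr V^{-1}\dd\mathbb L .
\end{equation}

Let $F$ be the complement of the cube $[-r,r]^d$. Put $j=\lceil1/r\rceil$ and $k=\lfloor n/j\rfloor\ge nr/2-1$. Writing $x^{(i)}$ for the coordinates of $x$, define
\[
g(x)=\prod_{i=1}^d\Bigl(\frac{\sin((2j+1)\pi x^{(i)})}{(2j+1)\sin(\pi x^{(i)})}\Bigr)^k .
\]
This function lies in the span of the dictionary. It has $g(0)=1$, so $\|g\|^2\ge1/N$, and $|g|\le e^{-k}$ on $F$. If all the points lie in $F$, then
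\[
\tr V^{-1}\ge\frac{e^{2k}}{TN}\ge\frac{c\,e^{nr}}{T^2}.
\]

It remains to bound $\mathbb L(F^T)=\tr(\mathbf 1_F\mathcal K^t\mathbf 1_F)^T$ from below. The operator $\mathbf 1_F\mathcal K^t\mathbf 1_F$ is positive semidefinite. For any $\phi$ that vanishes outside $F$ and has $L^2$ norm one, Jensen's inequality shows that its top eigenvalue is at least
\[
\langle\phi,\mathcal K^t\phi\rangle\ge\exp\Bigl(-\frac t2\int|\nabla\phi|^2\Bigr).
\]
With $\varrho=\max_i|x^{(i)}|$, take $\phi$ proportional to $(\varrho-r)_+$ for $d=1$, to $\log_+(\varrho/r)$ for $d=2$, and to $(1-(r/\varrho)^{d-2})_+$ for $d\ge3$. In each case $\int|\nabla\phi|^2\le C\Cp(r^d)$. Hence $\mathbb L(F^T)\ge\exp(-CtT\Cp(r^d))$, and the result follows from \eqref{eq:loop}.
\end{proof}

Suppose that $t\ge N^{-A}$ for a fixed $A$, and that $n$ is large. The choice $r=1/4$ shows that the mean-square error is at least $e^{cn}$ whenever $tT\le cn$. Thus the duration in Corollary~\ref{cor:fourier} is optimal up to a constant for $d=1,2$, and up to one logarithm for $d=3$. For $d\ge4$, take $r=(\log n)^2/n$. The error then exceeds every power of $N$ whenever
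\[
tT\le c\,n^{d-2}(\log n)^{-2(d-3)},
\]
so the exponent $1-2/d$ is optimal.

\section{Discussion and conclusion}\label{sec:conclusion}

We have proved the inverse moment bound on which \eqref{eq:RT} rests, and replaced that estimate by a mean-square bound without the factor $\tilde M$. The trajectory length is governed by the time needed to hit small sets, which for a diffusion is much shorter than the mixing time divided by their volume.

Typical error and mean-square error can behave very differently. For Brownian motion on the circle with $N$ Fourier modes and enough snapshots, a duration of order $\log N$ gives the error $\gamma/T$ with high probability. The mean-square error stays exponentially large until the duration is of order $N$, because the trajectory occasionally remains in one part of the circle.

Some questions are left open. The logarithmic gap for Fourier modes in dimension $d\ge3$ is not closed. The threshold $T_*$ sees only the volume of level sets, and we do not claim that it is optimal for each individual dictionary. Assumption~\ref{ass} excludes the Ornstein--Uhlenbeck process, the other example in \cite{RT}, whose transition density is unbounded relative to its invariant law. Finally, our bounds concern the EDMD matrix. Error bounds for the fitted parameters would also need identifiability, and control of the bias from a dictionary that is not invariant under the generator.

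\end{document}
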